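# Asymptotic analysis of the G/G/m/n loss system with weakly dependent interarrival and service times as n increases to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the long-run fraction of lost customers in the $G/G/m/n$ system with error $o(1/n)$, uniformly over all loads. The interarrival and service times form two mutually independent stationary ergodic sequences with finite variance. Each satisfies the Maxwell–Woodroofe or the Hannan condition, and their asymptotic variances are not both zero. The number of servers is fixed or grows sufficiently slowly. For these systems the result justifies an interchange of limits left open by Whitt. A counterexample shows that a functional central limit theorem alone is insufficient, and that the weights in the Maxwell–Woodroofe condition are optimal. For $G/M/1/n$, under an additional continuity condition on the input, we obtain a geometric formula whose relative error tends to zero uniformly over all loads below one.

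## 1. Introduction

Consider a work-conserving system with $m$ servers and $n>m$ places, servers included. Let $(a_k)_{k\in\mathbb Z}$ and $(s_k)_{k\in\mathbb Z}$ be mutually independent stationary ergodic sequences of nonnegative random variables with mean 1 and finite variance. The first customer arrives at time 0 to the empty system. The time between the $k$th and $(k+1)$th arrivals is $a_k/\rho$, and the $k$th service to begin lasts $ms_k$. Thus $\rho$ is the load, and we put $\beta=1-1/\rho$. When events coincide, service completions and starts precede arrivals.

Let $N(t)$ and $L(t)$ count the arrivals and losses in $[0,t]$. When $L(t)/N(t)$ converges almost surely to a constant, as it does for $G/M/1/n$, that constant is the loss probability $p_n$.

For $GI/M/1/n$, Abramov [1, Theorem 3.1], refining Choi, Kim and Wee [7], proved that
$$
p_n=\frac{(1-\rho)K\sigma^n}{1-\rho-\rho K\sigma^n}+o(\sigma^{2n})\ \ (\rho<1),\qquad
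np_n\to\frac{Ea_0^2}{2}\ \ (\rho=1),\qquad p_n\to\beta\ \ (\rho>1).
\tag{1.1}
$$
Here $\alpha$ is the Laplace transform of an interarrival time, $\sigma\in(0,1)$ solves $z=\alpha(1-z)$, and $K=1+\alpha'(1-\sigma)$. Theorems 3.4 and 3.5 of [1] treat $\rho\uparrow1$ with $n(1-\rho)$ convergent, under a third moment bound.

Several exponential servers are treated in [2], and [3] surveys the subject. Geometric asymptotics for inputs with finitely many phases are given by Baiocchi [5] and Kim and Kim [11]. For bounds with Markovian input see [8], and for the critical loss rate of Lévy processes see [4].

For more general systems, Brownian approximation suggests the formula
$$
p_n\approx\frac{\beta}{1-e^{-2\beta n/v}},\qquad v=v_a+v_s,
\tag{1.2}
$$
read as $v/(2n)$ when $\beta=0$; see Berger and Whitt [6]. Here $v_a=\lim k^{-1}\operatorname{Var}(a_1+\dots+a_k)$, and $v_s$ is defined likewise. Whitt [18] derived heavy-traffic limits for the proportion lost over an initial interval from a functional central limit theorem. Passing to the steady state requires an interchange of limits, which he justified for $M/GI/1/n$ and $GI/M/1/n$.

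We prove (1.2) without renewal or Markov assumptions. Write a centred stationary ergodic sequence as $f\circ T^k$, with $T$ invertible and ergodic, and put $S_k(f)=\sum_{i=1}^kf\circ T^i$. Call the sequence *weakly dependent* if there is an increasing filtration $\mathcal F_k=T^{-k}\mathcal F_0$ with $f\in L^2(\mathcal F_0)$ such that either the Maxwell–Woodroofe condition [13]
$$
\sum_{k\ge1}k^{-3/2}\,\|E(S_k(f)\mid\mathcal F_0)\|_2<\infty
\tag{1.3}
$$
or Hannan's condition [10]
$$
f=\sum_{i\ge0}f_i,\qquad \sum_{i\ge0}\|f_i\|_2<\infty,\qquad f_i=E(f\mid\mathcal F_{-i})-E(f\mid\mathcal F_{-i-1}),
\tag{1.4}
$$
holds. The term applies to $(a_k)$ and $(s_k)$ after centring. Subject to finite variance, it covers i.i.d. sequences, sequences modulated by a finite irreducible Markov chain, and causal linear processes with summable coefficients.

Our approach identifies the number of losses with a truncated variation. The growth rate of this functional defines a seminorm, and we carry out martingale approximation in that seminorm. Section 2 develops these tools. Section 3 proves (1.2), a uniform version of the leading geometric term in (1.1), and the counterexample.

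## 2. Auxiliary results. Truncated variation

For a path $x$ and $c\ge0$, the upward truncated variation (see Łochowski [12]) is
$$
U_c(x;t)=\sup\sum_j\,[x(t_j')-x(t_j)-c].
$$
The supremum is over finite, possibly empty, families $0\le t_1\le t_1'\le t_2\le\dots\le t$. Sequences are regarded as step functions. For $b>0$ and nondecreasing $\tau\ge0$, the definition gives
$$
U_{c+d}(x+y)\le U_c(x)+U_d(y),\qquad U_{bc}(bx)=bU_c(x),\qquad U_c(x\circ\tau;t)\le U_c(x;\tau(t)).
\tag{2.1}
$$
Also $U_c(x)=0$ if $x$ is nonincreasing or stays in an interval of length $c$. Since $y'-y-c\le(y'-c/2)^++(-y-c/2)^+$, every sequence satisfies
$$
U_c(x;k)\le\sum_{j=0}^k(|x_j|-c/2)^+\le\frac1{2c}\sum_{j=0}^kx_j^2.
\tag{2.2}
$$

The first lemma is a form of the known connection between truncated variation and two-sided reflection; see Miłoś [14].

**Lemma 2.1.** *Let $q=x+i-l$ be a right-continuous step function with values in $[0,c]$, $c>0$, and finitely many jumps on bounded intervals. Suppose $i,l$ are right-continuous and nondecreasing, $i$ increases only when $q=0$, and $l$ increases only when $q=c$. Then*
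$$
U_c(x;t)\le l(t)-l(0)\le U_c(x;t)+c.
$$

**Proof.** On any interval, the increment of $x$ is at most $c$ plus the increment of $l$. This gives the left inequality.

For the right one, divide the visits of $q$ to $c$ during $[0,t]$ into maximal groups not separated by a visit to 0. To each group attach the interval from the end of the preceding visit to 0 to the end of the group's last visit. The endpoints are approached from within these visits. On this interval $i$ is constant, so $x$ increases by $c$ plus the increment of $l$. If no visit to 0 precedes the first group, start its interval at time 0, which costs at most $c$. These intervals carry the whole increase of $l$. ∎

For a random sequence $x$ with $x_0=0$, put
$$
\mathcal N_k(x)=\max\Big\{\|x_k\|_2,\ \sup_{c>0,\,\pm}\big(2c\,EU_c(\pm x;k)\big)^{1/2}\Big\}.
$$
Splitting $c=\theta c+(1-\theta)c$ in (2.1) and optimizing over $\theta$ shows that $\mathcal N_k$ is a seminorm. Moreover,
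$$
\mathcal N_k(x)^2\le\sum_{j\le k}Ex_j^2,\qquad\text{and}\qquad \mathcal N_k(x)=\|x_k\|_2\ \text{ for a martingale }x.
\tag{2.3}
$$
The first assertion follows from (2.2). For the second, let $\xi_j$ be the martingale increments. Set $Z_0=0$, $Z_j=\min\{c,(Z_{j-1}+\xi_j)^+\}$ and $\Delta l_j=(Z_{j-1}+\xi_j-c)^+$. Then $Z_j^2+2c\Delta l_j\le(Z_{j-1}+\xi_j)^2$. Summing expectations gives $2cEl_k\le Ex_k^2$, and Lemma 2.1 applies.

The functional $U_c$ is superadditive over adjacent intervals. For $g\in L^1$, Kingman's subadditive ergodic theorem therefore shows that $U_c(\pm S(g);k)/k$ converges, almost surely and in $L^1$, to $\sup_kEU_c(\pm S(g);k)/k$. Let $u_c(g)\le\|g\|_1$ be the larger of these two limits.

The next proof adapts the dyadic method of Peligrad and Utev [15] and the averaging of Gordin and Peligrad [9] to the seminorm $\mathcal N_k$.

**Lemma 2.2.** *(a) If $g\in L^1$ and $Eg=0$, then $u_c(g)\to0$ as $c\to\infty$.*

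*(b) If $f\in L^2(\mathcal F_0)$ satisfies (1.3) or (1.4), then $\sup_ccu_c(f)<\infty$. Further, there is $d\in L^2(\mathcal F_0)$ with $E(d\mid\mathcal F_{-1})=0$ such that*
$$
\lim_{c\to\infty}c\,u_c(f-d)=0,\qquad Ed^2=\lim_{k\to\infty}k^{-1}ES_k(f)^2.
$$

**Proof.** (a) We have $g=S_j(g)/j+h-h\circ T$, where $h=\sum_{i=0}^{j-1}(1-i/j)\,g\circ T^i$. By (2.1) and (2.2),
$$
u_c(g)\le\|S_j(g)\|_1/j+E(|h|-c/2)^+.
\tag{2.4}
$$
Let $c\to\infty$ and then $j\to\infty$.

(b) Consider the seminorm, possibly infinite,
$$
\|g\|_*=\max\Big\{\limsup_{k\to\infty}\frac{\|S_k(g)\|_2}{\sqrt k},\ \limsup_{c\to\infty}\sqrt{2cu_c(g)}\Big\}\le\limsup_{k\to\infty}\frac{\mathcal N_k(S(g))}{\sqrt k}.
$$
By (2.3) it equals $\|g\|_2$ on martingale differences. By (2.2) it vanishes on coboundaries $h-h\circ T$ with $h\in L^2$, because $cE(|h|-c/2)^+\to0$.

It suffices to write $f=d_r+(\text{an }L^2\text{ coboundary})+g_r$, where $d_r\in L^2(\mathcal F_0)$, $E(d_r\mid\mathcal F_{-1})=0$ and $\|g_r\|_*\to0$. Indeed, $(d_r)$ is then Cauchy in $L^2$. Its limit $d$ satisfies $\|f-d\|_*=0$, which implies all the assertions.

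Under (1.4), take $d_r=\sum_{i\le r}f_i\circ T^i$ and $g_r=\sum_{i>r}f_i$. Each $S(f_i)$ is a martingale, and $\mathcal N_k$ is $L^2$-continuous by (2.3). Hence $\|g_r\|_*\le\sum_{i>r}\|f_i\|_2$.

Under (1.3), put $\phi_j=E(S_{2^j}(f)\mid\mathcal F_0)$. The sequence $\|E(S_k(f)\mid\mathcal F_0)\|_2$ is subadditive, so $\|\phi_j\|_2$ is at most twice its average over $2^{j-2}\le k\le3\cdot2^{j-2}$. Therefore
$$
\Delta_r:=\sum_{j\ge r}2^{-j/2}\|\phi_j\|_2\to0.
$$
Define
$$
V^j_k=\sum_{0\le l<\lfloor k/2^j\rfloor}\phi_j\circ T^{l2^j}.
$$
Since $\phi_{j+1}=\phi_j+E(\phi_j\circ T^{2^j}\mid\mathcal F_0)$, the difference $V^j-V^{j+1}$ has two parts. One is a martingale that moves at multiples of $2^{j+1}$, with increments of norm at most $\|\phi_j\|_2$. The other is zero when $\lfloor k/2^j\rfloor$ is even, and is a single translate of $\phi_j$ when it is odd. Applying (2.3) in the time variable $\lfloor k/2^j\rfloor$ gives
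$$
\mathcal N_k(V^j-V^{j+1})\le2(k/2^j)^{1/2}\|\phi_j\|_2.
$$
As $V^j$ vanishes on $[0,k]$ for $2^j>k$, we obtain $\mathcal N_k(V^r)\le2\sqrt k\,\Delta_r$.

Now put $R=2^r$ and $g_r=\phi_r/R$. Then $S_k(g_r)=R^{-1}\sum_{b=1}^RV^r_{k-b+R}\circ T^b$, so $\|g_r\|_*\le2\Delta_r$. With $\Pi h=E(h\circ T\mid\mathcal F_0)$ we have $g_r=R^{-1}\sum_{i=1}^R\Pi^if$. Consequently, for some $h\in L^2(\mathcal F_0)$,
$$
f-g_r=h-\Pi h=[h-E(h\mid\mathcal F_{-1})]+[(\Pi h)\circ T^{-1}-\Pi h].
$$
This is the required decomposition. ∎

Put $\Phi(x)=x/(e^{2x}-1)$, with $\Phi(0)=1/2$. This function is continuous and decreases to 0 on $[0,\infty)$.

**Lemma 2.3.** *For every $\Theta>0$ there are $C,\delta_0>0$ with the following property. Let $M_j=\sum_{i\le j}\xi_i$ be a martingale with $EM_j^2=O(j)$, and put $[M]_j=\sum_{i\le j}\xi_i^2$. If $c>0$, $0\le\gamma c\le\Theta$ and $0<\delta\le\delta_0$, then almost surely, as $j\to\infty$,*
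$$
\big|cU_c(M-\gamma[M];j)-\Phi(\gamma c)[M]_j\big|\le C\delta[M]_j+\frac C\delta\sum_{i\le j}\xi_i^2\mathbf 1\{|\xi_i|>\delta c\}+o(j).
$$

**Proof.** By scaling, take $c=1$. Let $Z=M-\gamma[M]+i-l$ be the reflection in $[0,1]$, started at 0. Choose $F$ with
$$
F'(z)=\frac{e^{2\gamma z}-1}{e^{2\gamma}-1},
$$
or $F'(z)=z$ if $\gamma=0$. Then $F'(0)=0$, $F'(1)=1$ and $F''/2-\gamma F'=\Phi(\gamma)$. The first three derivatives of $F$ are bounded on $[-1,2]$ in terms of $\Theta$.

Suppose $|\xi_j|\le\delta$. Expand $F(Z_{j-1}+\xi_j-\gamma\xi_j^2)$ about $Z_{j-1}$ and about $Z_j$. Comparing the expansions gives
$$
\Delta l_j+F(Z_j)-F(Z_{j-1})-F'(Z_{j-1})\xi_j-\Phi(\gamma)\xi_j^2=O\big(\delta(\xi_j^2+\Delta l_j+\Delta i_j)\big).
$$
If $|\xi_j|>\delta$, the left side is $O(|\xi_j|+\xi_j^2)=O(\xi_j^2/\delta)$.

Now sum over $j$. Since $\sum_jE\xi_j^2/j^2<\infty$, both $M_j$ and $\sum_{k\le j}F'(Z_{k-1})\xi_k$ are $o(j)$ almost surely. In particular, $i_j=l_j+\gamma[M]_j+o(j)$. This bounds $|l_j-\Phi(\gamma)[M]_j|$ as claimed, apart from a term $O(\delta l_j)$. For small $\delta_0$ that term is absorbed, since $l_j\le|l_j-\Phi(\gamma)[M]_j|+[M]_j$. Lemma 2.1 finishes the proof. ∎

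## 3. The main results on the loss probability

We allow $m=m_n$ to depend on $n$, subject to
$$
nE(s_0-\delta n/m)^+\to0\qquad\text{for every }\delta>0.
\tag{3.1}
$$
This forces $m=o(n)$. It holds for every fixed $m$, for $m=o(n/\log n)$ if $s_0$ is exponential, and for all $m=o(n)$ if $s_0$ is bounded.

**Theorem 3.1.** *In the model of Section 1, let both sequences be weakly dependent, let $v=v_a+v_s>0$, and assume (3.1). There are constants $\varepsilon_n\to0$ such that, for every $n>m$ and every $\rho>0$, almost surely*
$$
\limsup_{t\to\infty}\left|\frac{L(t)}{N(t)}-\frac{\beta}{1-e^{-2\beta n/v}}\right|\le\frac{\varepsilon_n}{n}.
\tag{3.2}
$$

**Proof.** *Step 1: reflection.* We treat simultaneous events as successive. Formally, insert between them intervals during which the clock $t$ is stopped.

Let $B$ count service starts, so that $Q=N-B-L\in[0,n-m]$ is the number waiting. Let $I$ be the total idle time of the servers divided by $m$. Let $R_s$ be the sum of the remaining times of the services in progress, divided by $m$. Let $R_a$ be $\rho$ times the time to the next arrival. With $S^a_k=\sum_{i=1}^k(1-a_i)$ and $S^s_k=\sum_{i=1}^k(s_i-1)$, we have
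$$
N-S^a_N=\rho t+R_a,\qquad B+S^s_B=t-I+R_s.
$$
Hence $Q=X+I-L$, where, for any real $b$,
$$
X=N-t+S^s_B-R_s=(\beta-b)\rho t+bN+(1-b)(S^a_N+R_a)+S^s_B-R_s.
\tag{3.3}
$$
The process $I$ increases only when $Q=0$, and $L$ increases only when $Q=n-m$. Also $X/N\to\beta$ almost surely, by the ergodic theorem and the bounds $B\le N$, $R_a\le a_N$ and $R_s\le m\max_{k\le N}s_k$.

Put $\chi=1$ if $\rho\le1$ and $\chi=-1$ otherwise. Apply Lemma 2.1 to $Q$ in the first case and to $n-m-Q$ in the second. This gives
$$
\frac{L(t)}{N(t)}-\beta^+-\frac{U_{n-m}(\chi X;t)}{N(t)}\to0\qquad(t\to\infty).
\tag{3.4}
$$
Write $\overline u_c(y)$ and $\underline u_c(y)$ for the upper and lower limits of $U_c(y;t)/N(t)$. The main term in (3.2) equals $\beta^++(v/n)\Phi(n|\beta|/v)$. We must therefore compare $n\overline u_{n-m}(\chi X)$ and $n\underline u_{n-m}(\chi X)$ with $v\Phi(n|\beta|/v)$.

*Step 2: negligible terms.* From now on, $o(1)$ refers to $n\to\infty$, is nonrandom, and is uniform in $\rho$. Call a process $y$ *negligible* if $n\overline u_{\delta n}(\pm y)\le o(1)$ almost surely for each $\delta>0$. By (2.1), linear combinations of negligible processes with bounded coefficients are negligible.

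Let $M^a$ and $M^s$ be the martingales that Lemma 2.2(b) associates with $S^a$ and $S^s$. Their increments $d^a_k$ and $d^s_k$ have variances $v_a$ and $v_s$. Using the time-change inequality in (2.1) and $B\le N$, we find that the following processes are negligible.

1. $S^a_N-M^a_N$ and $S^s_B-M^s_B$, by Lemma 2.2(b).
2. $([M^a]_N-v_aN)/n$ and $([M^s]_B-v_sB)/n$. For the first, $n\overline u_{\delta n}(\pm y)\le u_{\delta n^2}((d^a_0)^2-v_a)$, and Lemma 2.2(a) applies. The second is treated in the same way.
3. $M^a_N/n$, by (2.3), and $Q/n$, which stays in $[0,1]$.
4. $R_s$ and $R_a$.

To verify item 4, write $R_s$ as a sum of $m$ terms, one for each server. Such a term $R$ jumps from 0 to $s_k$ when that server starts the $k$th service, and is otherwise nonincreasing. Split it as $\min(R,c)+(R-c)^+$ with $c=\delta n/m$. The first part has $U_c=0$. The total increase and the total decrease of the second part are each at most the sum of $(s_k-c)^+$ over that server's services. Thus
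$$
n\overline u_{\delta n}(\pm R_s)\le nE(s_0-\delta n/m)^+\to0.
$$
In the same way, $n\overline u_{\delta n}(\pm R_a)\le nE(a_0-\delta n)^+\to0$.

*Step 3: a single martingale.* We may realize the two sequences, with their filtrations $\mathcal F^a$ and $\mathcal F^s$, on a product space. List the arrivals and service starts in their order of occurrence. Attach $d^a_k$ to the $k$th arrival and $d^s_k$ to the $k$th service start. Let $M_j$ be the sum of the first $j$ attached variables.

After $k$ arrivals and $l$ starts, the order of these events and the type of the next one are determined by $a_1,\dots,a_k,s_1,\dots,s_l$. Both $d^a_{k+1}$ and $d^s_{l+1}$ have conditional mean zero given $\mathcal F^a_k\vee\mathcal F^s_l$. Hence $M$ is a martingale. Since $[M]_j\le[M^a]_j+[M^s]_j$, we have $EM_j^2\le vj$. The event counter $J=N+B\le2N$ skips no integer, and
$$
M_J=M^a_N+M^s_B,\qquad[M]_J=[M^a]_N+[M^s]_B.
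$$

Fix $\Theta>0$ and put
$$
b=-\chi\min(|\beta|,\Theta/n),\qquad\gamma=|b|/v,\qquad Y=\chi M_J-\gamma[M]_J.
$$
Note that $v_aN+v_sB=vN-v_s(Q+L)$. By (3.3) and Step 2,
$$
\chi X=Y-\gamma v_sL-(|\beta|-|b|)\rho t+(\text{a negligible process}).
\tag{3.5}
$$

Let $\bar p=\limsup_tL/N$. All limit points of $[M]_J/N$ lie in $[v-v_s\bar p,\,v]$. Apply Lemma 2.3 to $\chi M$ with $c=\kappa n$, for fixed $\kappa\in[1/2,2]$; here $\gamma c\le2\Theta/v$. The sum over large increments, divided by $N$, has upper limit at most
$$
E[(d^a_0)^2;|d^a_0|>\delta\kappa n]+E[(d^s_0)^2;|d^s_0|>\delta\kappa n]=o(1).
\tag{3.6}
$$
Since $\delta$ is arbitrary,
$$
\frac{v-v_s\bar p}{\kappa}\Phi\Big(\frac{\kappa n|b|}v\Big)-o(1)\le n\underline u_{\kappa n}(Y)\le n\overline u_{\kappa n}(Y)\le\frac v\kappa\Phi\Big(\frac{\kappa n|b|}v\Big)+o(1).
\tag{3.7}
$$

*Step 4: comparison.* The two middle terms on the right of (3.5) are nonincreasing. Use (2.1), $m=o(n)$ and (3.7) with $\kappa<1$, and then let $\kappa\uparrow1$. We obtain
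$$
n\overline u_{n-m}(\chi X)\le v\Phi(n|b|/v)+o(1).
\tag{3.8}
$$
If $n|\beta|>\Theta$, all the quantities to be compared therefore lie between 0 and $v\Phi(\Theta/v)+o(1)$.

If $n|\beta|\le\Theta$, then $b=\beta$. By (3.4) and (3.8), $\bar p=O(1/n)$ uniformly in this range, so $\gamma v_sL$ is negligible there. Hence $Y-\chi X$ is negligible. For $\kappa>1$ this gives
$$
n\underline u_{\kappa n}(Y)\le n\underline u_{n-m}(\chi X)+o(1).
$$
Letting $\kappa\downarrow1$ in (3.7) yields the lower bound matching (3.8).

Thus $n$ times the left side of (3.2) is at most $v\Phi(\Theta/v)+o(1)$ for every $\rho$. As $\Theta$ is arbitrary, the theorem follows. ∎

In the renewal case the distributions may also vary with $n$.

**Theorem 3.2.** *Let $m$ be fixed and let both sequences be i.i.d., with laws that may depend on $n$. Suppose the variables $a_0^2$ and $s_0^2$ are uniformly integrable over $n$, and $v=v(n)$ is bounded away from zero. Then (3.2) remains valid.*

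**Proof.** Take $d^a_k=1-a_k$ and $d^s_k=s_k-1$. Apart from upper and lower bounds on $v$, the laws enter the preceding proof only through Step 2 and (3.6). The processes in item 1 vanish. Uniform integrability makes items 3 and 4 and (3.6) uniform.

For item 2, use (2.4). Over a uniformly integrable family of centred i.i.d. sequences, $\|S_j(g)\|_1/j\to0$ uniformly, by truncation and the variance bound. For fixed $j$, the corresponding functions $h$ are uniformly integrable. ∎

For fixed $\rho<1$, Theorem 3.1 says only that the loss fraction is $o(1/n)$. To control the relative error we turn to $G/M/1/n$, so that $m=1$ and the $s_k$ are i.i.d. exponential.

Let $\nu_k$ be the number of potential service completions in the $k$th interarrival interval. Given the input, the $\nu_k$ are independent Poisson variables with means $a_k/\rho$. The number of customers $q_k$ seen by the $k$th arrival satisfies
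$$
q_{k+1}=(\min(q_k+1,n)-\nu_k)^+.
\tag{3.9}
$$
The sequence $(\nu_k)$ is ergodic. The event $\nu_k\ge n$ has positive probability and empties the system. Hence every solution of (3.9) couples with a unique stationary one, and $L/N\to p_n=P(q_0=n)$.

Let the $a_k$ take values in a Borel set $\mathcal E$. Fix a kernel $g(x,\cdot)$, $x\in\mathcal E^{\mathbb N}$, giving the conditional law of $a_{-1}$ when $(a_0,a_1,\dots)=x$. Iterating it defines the conditional law $P_x$ of $(a_{-1},a_{-2},\dots)$. We use a continuity condition of the type introduced by Walters [17]: there are finite numbers $\psi_k\downarrow0$, $k\ge0$, such that
$$
P_x\le e^{\psi_k}P_y\quad\text{whenever the first }k\text{ coordinates of }x\text{ and }y\text{ agree}.
\tag{3.10}
$$
Renewal input satisfies (3.10) with $\psi_k=0$. Infinite memory is allowed. For example, it suffices that $g(x,\cdot)\le e^{w_k}g(y,\cdot)$ for such $x,y$, with $\sum_{k\ge0}w_k<\infty$.

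**Theorem 3.3.** *Consider $G/M/1/n$ with $\rho<1$ and input satisfying (3.10).*

*(a) The limit $\alpha(s)=\lim_k(Ee^{-s(a_1+\dots+a_k)/\rho})^{1/k}$ exists for $s\ge0$, and $z=\alpha(1-z)$ has a unique root $\sigma=\sigma(\rho)$ in $(0,1)$. There is $K=K(\rho)>0$ such that*
$$
\Big|\frac{p_n}{K\sigma^n}-1\Big|\le C(\eta_j+\sigma^{n-j})\qquad\text{if }0\le j<n\text{ and }C\sigma^{n-j}\le1.
\tag{3.11}
$$
*The constant $C$ and the sequence $\eta_j\to0$ depend only on $(\psi_k)$.*

*(b) If the input is also weakly dependent, then*
$$
\lim_{n\to\infty}\ \sup_{0<\rho<1}\Big|\frac{p_n(1-\sigma^n)}{K\sigma^n}-1\Big|=0.
\tag{3.12}
$$
*Moreover, $K\sim1-\rho$ and $1-\sigma\sim2(1-\rho)/(1+v_a)$ as $\rho\uparrow1$.*

**Proof.** *Step 1: duality.* We use the standard duality between reflection and absorption (compare Siegmund [16]). Put
$$
W_k=\sum_{i=1}^k(1-\nu_{-i}),\qquad\tau_j=\inf\{k\ge0:W_k=j\},\qquad\tau=\inf\{k\ge1:W_k\le0\}.
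$$
For $1\le j\le n$, (3.9) shows that $q_0\ge j$ if and only if $j+\nu_{-1}\le n$ and $q_{-1}\ge j+\nu_{-1}-1$. Iterating from $j=n$ gives $p_n=P(\tau_n<\tau)$.

Let $\omega_k=(a_{-k},a_{-k+1},\dots)$. Include the $\nu_{-i}$ in $P_x$, which preserves (3.10). As in matrix-analytic theory, introduce the first passage operator
$$
G\phi(x)=E_x[\phi(\omega_{\tau_1});\tau_1<\infty].
$$
The upward steps of $W$ have size one, so $H_j(x):=P_x(\tau_j<\infty)=G^j1(x)>0$. In Steps 2–4, all constants, including those implicit in $\asymp$, depend only on $(\psi_k)$.

*Step 2: an eigenfunction.* We give a Ruelle–Perron–Frobenius argument whose rate is independent of $\rho$. Fix $i$ and put $\Gamma_j=H_{j+i}/(H_j\inf H_i)$, so that $1\le\Gamma_0\le e^{\psi_0}$. Let $w$ denote the path up to a finite time $\tau_k$, and let $wx$ be the state to which it leads from $x$. Then
$$
\Gamma_{j+k}(x)=\int\Gamma_j(wx)\,\Lambda_x(dw),\qquad\Lambda_x(dw)=\frac{H_j(wx)P_x(dw)}{H_{j+k}(x)}.
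$$
Each $\Lambda_x$ is a probability measure, so $1\le\Gamma_j\le e^{\psi_0}$ for all $j$. By (3.10), $\Lambda_x\ge e^{-3\psi_0}\Lambda_y$. Since $w$ has at least $k$ steps, also $\Gamma_j(wx)\le e^{2\psi_k}\Gamma_j(wy)$. Writing $\operatorname{osc}=\sup-\inf$, we get
$$
\operatorname{osc}\Gamma_{j+k}\le(1-e^{-3\psi_0})\operatorname{osc}\Gamma_j+e^{\psi_0}(e^{2\psi_k}-1).
$$
Iterating in blocks of length $\lfloor\sqrt j\rfloor$ shows that $\operatorname{osc}\log(H_{j+i}/H_j)\le\eta_j$ for all $i$, where $\eta_j\to0$ depends only on $(\psi_k)$.

For a fixed $x_0$, the functions $\log(H_j/H_j(x_0))$ therefore converge uniformly to a bounded function $\log h$. Passing to the limit gives $Gh=\sigma h$ for some $\sigma>0$, and $\operatorname{osc}\log(H_j/h)\le\eta_j$. Since $G$ is positive, the intervals $[\inf,\sup]$ of the functions $H_j/(\sigma^jh)$ are nested. Normalize $h$ so that their common point is 1. Then
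$$
e^{-\eta_j}\sigma^jh\le H_j\le e^{\eta_j}\sigma^jh,\qquad h\asymp1.
\tag{3.13}
$$
Because $W_k/k\to\beta<0$, we have $P(\tau_j<\infty)\to0$. Hence $\sigma<1$.

*Step 3: identification of $\sigma$.* By (3.10) with $k=0$, the sequence $\log Ee^{-s(a_1+\dots+a_k)/\rho}$ is additive in $k$ up to an error $\psi_0$. Thus $\alpha$ exists and is positive and continuous. For $0<z\le1$, both $Ez^{-W_k}$ and $E_xz^{-W_k}$ are $\asymp(\alpha(1-z)/z)^k$.

The ratio $\alpha(1-z)/z$ tends to infinity as $z\downarrow0$. It is below 1 at some point of $(0,1)$, because $Ee^{tW_k/k}\to e^{t\beta}$ as $k\to\infty$ and $t>0$ may be arbitrarily large. So a root $z\in(0,1)$ exists.

For any such root, the Markov property at $\tau_n$ gives
$$
E[z^{-W_k};\tau_n\le k]\asymp z^{-n}P(\tau_n\le k).
$$
By bounded convergence, $E[z^{-W_k};\tau_n>k]\to0$ as $k\to\infty$. Since $Ez^{-W_k}\asymp1$, it follows that $P(\tau_n<\infty)\asymp z^n$. By (3.13), $z=\sigma$.

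*Step 4: the lower boundary.* Put $\mu_l\phi=E[\phi(\omega_{\tau_l});\tau_l<\tau]$ and $K_l=\sigma^{-l}\mu_lh$. Then $K_l\asymp\sigma^{-l}p_l>0$. For $1\le l\le n$ and $\phi\in\{1,h\}$,
$$
0\le\mu_lG^{n-l}\phi-\mu_n\phi=E[\phi(\omega_{\tau_n});\tau_l<\tau<\tau_n<\infty]\le Cp_l\sigma^n,
$$
because after time $\tau$ the walk must climb at least $n$ levels.

Taking $\phi=h$ gives $0\le K_l-K_n\le C\sigma^lK_l$. Thus $K_n$ decreases to a limit $K$ with $(1-C\sigma^l)K_l\le K\le K_l$, and in particular $K>0$. Taking $\phi=1$ and $l=n-j$, and using (3.13), gives
$$
p_n=K_l\sigma^n[1+O(\eta_j+\sigma^l)].
$$
After enlarging $C$, this proves (a).

*Step 5: uniformity.* Constants may now depend on the law of $(a_k)$, but not on $\rho$. For $1/2\le\rho<1$, write
$$
W_k-\beta k=\rho^{-1}\sum_{i=1}^k(1-a_{-i})+\sum_{i=1}^k(a_{-i}/\rho-\nu_{-i}).
$$
The second sum is a martingale with variance at most $2k$. If the first sum reaches $2c$ by time $k$, then the forward partial sums over the same window have $U_c\ge c$. By Lemma 2.2(b), this event has probability at most $ku_c(1-a_0)/c\le Ck/c^2$. Together with Doob's inequality, this yields
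$$
P\big(\max_{i\le k}(W_i-\beta i)\ge x\big)\le Ck/x^2.
$$
Apply this bound to times up to $n/|\beta|$ with $x=n$, and to times in $(2^jn/|\beta|,\,2^{j+1}n/|\beta|]$ with $x=2^jn$, $j\ge0$. Summing gives $P(\tau_n<\infty)\le C/(n|\beta|)$. This probability is nondecreasing in $\rho$, so (3.13) implies
$$
\sigma^n\le\frac{C}{n\min(|\beta|,1)}\qquad(0<\rho<1).
\tag{3.14}
$$
By (3.11) with $j=\lfloor n/2\rfloor$, the ratio in (3.12) tends to 1 whenever $n\to\infty$ and $n|\beta|\to\infty$.

Next fix a large $t$, put $n=\lfloor t/|\beta|\rfloor$, and let $\rho\uparrow1$. Theorem 3.1, with $v=1+v_a$, gives $p_{in}/|\beta|\to1/(e^{2it/v}-1)$ for $i=1,2$. Comparing with (3.11) and (3.14), we get
$$
\log(K/|\beta|)+in\log\sigma=-2it/v+O(1/t)+o(1),\qquad i=1,2.
$$
Solve these two equations and let $t\to\infty$. The result is $K\sim|\beta|$ and $-\log\sigma\sim2|\beta|/v$ as $\rho\uparrow1$, which are the stated equivalences.

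Finally, if $n\to\infty$ with $n|\beta|$ bounded, these equivalences give
$$
\frac{K\sigma^n}{1-\sigma^n}\sim\frac{|\beta|}{e^{2n|\beta|/v}-1}.
$$
The right side is of order $1/n$, so it is equivalent to $p_n$ by Theorem 3.1. Every sequence $(n,\rho)$ with $n\to\infty$ has a subsequence of one of the two types considered. This proves (3.12). ∎

The last theorem shows that some quantitative restriction on dependence is needed in Theorem 3.1.

**Theorem 3.4.** *Let $w_k>0$ and $w_k\to0$. There is a stationary ergodic sequence with $1/2\le a_k\le3/2$ and $Ea_k=1$ such that*
$$
E(S^a_k)^2=o(k),\qquad k^{-1/2}\max_{i\le k}|S^a_i|\to0\ \text{ in probability},\qquad\sum_kw_kk^{-3/2}\|S^a_k\|_2<\infty,
\tag{3.15}
$$
*while the $G/M/1/n$ system with this input and $\rho=1$ satisfies $\limsup_nnp_n=\infty$.*

**Proof.** Choose even integers $h_r\ge4^{r^2+r+2}$, $r\ge1$, and put $\mathcal L_r=\{2^{r+i}h_r:1\le i\le r^2\}$. Let $h_r$ grow so fast that $h_{r+1}\ge\max\mathcal L_r$ and
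$$
\sum_k\frac{w_k}k\min(k/\ell,\ell/k)^{1/2}\le r^{-4}\qquad(\ell\in\mathcal L_r).
\tag{3.16}
$$
This is possible because the left side tends to zero as $\ell\to\infty$. Choose primes $\pi_r\in[rh_r^3,2rh_r^3]$; they are distinct.

Define a $\pi_r$-periodic function $g_r$ on $\mathbb Z$ as follows. For each $\ell\in\mathcal L_r$, take $h_r$ triangles of height $h_r$ and half-width $\ell$. Place all these triangles end to end, and fill the rest of the period with zeros. The triangles occupy a length at most $2^{r^2+r+2}h_r^2\le h_r^{5/2}$.

Let $\zeta_r$ be independent and uniform modulo $\pi_r$, and set
$$
a_k=1-\sum_r[g_r(k+\zeta_r)-g_r(k-1+\zeta_r)].
$$
The $r$th summand is centred and bounded by $2^{-r-1}$. The sequence is stationary, and it is ergodic by the Chinese remainder theorem.

Consider the part of $g_r(\,\cdot+\zeta_r)$ formed by the triangles of half-width $\ell$. Its second moment is at most $2\ell/r$, and that of its one-step increment is at most $2/(r\ell)$. Therefore
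$$
k^{-1/2}\|S^a_k\|_2\le3\sum_rr^{-1/2}\sum_{\ell\in\mathcal L_r}\min(k/\ell,\ell/k)^{1/2}.
$$
Successive half-widths have ratio at least 2, so the right side tends to zero. Together with (3.16), this gives the first and third assertions of (3.15).

For the second assertion, the terms with $h_r\le k^{2/5}$ contribute at most $2k^{2/5}$ to the maximum. The probability that any of the other functions $g_r(\,\cdot+\zeta_r)$ is nonzero somewhere on $[0,k]$ is at most
$$
\sum_{h_r>k^{2/5}}\frac{k+1+h_r^{5/2}}{h_r^3}=O(k^{-1/5}).
$$

Now take $n=h_r/2$ and condition on $\zeta_r$. Along a rising side of a triangle of half-width $\ell$, the sum of the $\nu_k$ has conditional mean $\ell-h_r$. By (3.9), at least $\ell-\sum\nu_k-n$ of the corresponding $\ell$ customers are lost. The conditional mean number of losses there is thus at least $h_r-n=n$. Each period contains $r^2h_r$ disjoint rising sides, so
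$$
np_n\ge\frac{r^2h_rn^2}{\pi_r}\ge\frac r8.\qquad∎
$$

## 4. Discussion

Theorem 3.1 contains the critical and overloaded cases of (1.1). It removes the renewal and exponential assumptions, allows several servers, and holds uniformly in the load. For weakly dependent input and service it justifies the interchange of limits left open in [18]. The Brownian formula itself is classical [6]. What is new, to our knowledge, is its validity for the long-run loss fraction under (1.3) or (1.4).

Theorem 3.2 contains Theorems 3.4 and 3.5 of [1]. Uniform integrability of squares replaces the third moment bound, and the load may approach 1 from either side.

No general rate can be attached to $\varepsilon_n$, even for $GI/M/1/n$. Taking expectations in (3.9) gives
$$
p_n-\beta\ge E(\nu_0-n)^+\ge E(a_0/\rho-n)^+.
$$
For fixed $\rho>1$, the main term of (3.2) is exponentially close to $\beta$. Finite variance, however, imposes no rate on the convergence $nE(a_0/\rho-n)^+\to0$.

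Theorem 3.3 extends the leading geometric term of (1.1) to a class of inputs with infinite memory, whereas [5] and [11] concern finitely many phases. Formula (3.12) covers light, moderate and heavy traffic at once. For a fixed renewal input, the remainders $o(\sigma^{2n})$ in (1.1) and $O(n^{-2}\log n)$ in [1, Theorem 3.2] are finer than ours, and we do not claim them for dependent input.

In Theorem 3.4, the input has the same diffusion limit as deterministic arrivals, for which $np_n\to1/2$. Thus a functional central limit theorem does not determine even the order of the loss probability, and bounded interarrival times and convergence of variances do not repair this. Since conditional expectation contracts $L^2$, the same example shows that the weights $k^{-3/2}$ in (1.3) cannot be replaced by any weights that are $o(k^{-3/2})$. Peligrad and Utev [15] proved the corresponding optimality for the central limit theorem. Here the loss formula fails even though the functional limit theorem holds.

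## References

[1] V. M. Abramov, Asymptotic analysis of the GI/M/1/n loss system as n increases to infinity, Ann. Oper. Res. 112 (2002) 35–41; arXiv:math/0505597.

[2] V. M. Abramov, Asymptotic analysis of loss probabilities in GI/M/m/n queueing systems as n increases to infinity, arXiv:math/0505127.

[3] V. M. Abramov, Takács' asymptotic theorem and its applications: A survey, arXiv:0712.2480.

[4] L. N. Andersen and S. Asmussen, Local time asymptotics for centered Lévy processes with two-sided reflection, Stochastic Models 27 (2011) 202–219.

[5] A. Baiocchi, Analysis of the loss probability of the MAP/G/1/K queue, part I: Asymptotic theory, Stochastic Models 10 (1994) 867–893.

[6] A. W. Berger and W. Whitt, The Brownian approximation for rate-control throttles and the G/G/1/C queue, Discrete Event Dynamic Systems 2 (1992) 7–60.

[7] B. D. Choi, B. Kim and I.-S. Wee, Asymptotic behavior of loss probability in GI/M/1/K queue as K tends to infinity, Queueing Systems 36 (2000) 437–442.

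[8] F. Ciucu, F. Poloczek and A. Rizk, Queue and loss distributions in finite-buffer queues, Proc. ACM Meas. Anal. Comput. Syst. 3 (2019).

[9] M. Gordin and M. Peligrad, On the functional central limit theorem via martingale approximation, Bernoulli 17 (2011) 424–440.

[10] E. J. Hannan, Central limit theorems for time series regression, Z. Wahrscheinlichkeitstheorie 26 (1973) 157–170.

[11] J. Kim and B. Kim, Asymptotic analysis for loss probability of queues with finite GI/M/1 type structure, Queueing Systems 57 (2007) 47–55.

[12] R. M. Łochowski, On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation, arXiv:1106.3199.

[13] M. Maxwell and M. Woodroofe, Central limit theorems for additive functionals of Markov chains, Ann. Probab. 28 (2000) 713–724.

[14] P. Miłoś, Exact representation of truncated variation of Brownian motion, arXiv:1311.2415.

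[15] M. Peligrad and S. Utev, A new maximal inequality and invariance principle for stationary sequences, Ann. Probab. 33 (2005) 798–815.

[16] D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Ann. Probab. 4 (1976) 914–924.

[17] P. Walters, Invariant measures and equilibrium states for some mappings which expand distances, Trans. Amer. Math. Soc. 236 (1978) 121–153.

[18] W. Whitt, Heavy-traffic limits for loss proportions in single-server queues, Queueing Systems 46 (2004) 507–536.
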